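\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sK}{\mathsf K}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Variance Reduction Needs a Pass or a Bit per Data Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard variance reduced methods for a sum of $n$ functions either decide which data points they read (like SVRG) or keep a record for every data point (like SAGA). We prove that one of the two is necessary. Consider any algorithm that keeps $S$ bits of memory, sees $T$ uniformly sampled data points together with their indices, and reads $o(n/\log n)$ further points of its choice. If $(n+T)S=o(n^2)$, then on \emph{every} regular strongly convex learning problem its expected training suboptimality is at least $(1-o(1))\tr(H^{-1}\Sigma)/(2(n+T))$, where $H$ and $\Sigma$ are the Hessian and the gradient covariance at the population optimum. For $T\gg n$ this is the error of averaged SGD, including the constant. No assumption is made on how the algorithm computes.

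Beyond this threshold we determine the number of samples needed by gradient methods up to constant factors, provided the memory can hold a few iterates. It is $\frac{n^2}{S}\big(1+\frac{\log(1/\epsilon)}{\log n}\big)$ on well-conditioned strongly convex problems and $\frac{n^2}{S}+\frac{n}{\sqrt S}\frac{L\Delta}{\epsilon^2}$ on non-convex problems.
\end{abstract}

\section{Introduction}
Our subject is the finite-sum problem
\begin{align}
f^\star:=\inf_{x\in\R^d}f(x)\,,\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x)\,,\label{eq:problem}
\end{align}
with $L$-smooth components $f_i$, one for each data point.

When $f$ is strongly convex, stochastic gradient descent (SGD) has error of order $1/T$ after $T$ samples. The methods SAG~\citep{sag}, SDCA~\citep{sdca}, SVRG~\citep{svrg} and SAGA~\citep{saga} converge linearly. They pay for this either with passes over the whole dataset or with a table that has one entry per data point. \citet{ksvrg} identified these two costs as the obstacle to variance reduction at large scale, and proposed $k$-SVRG to trade one against the other.

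This leaves a basic question open. Can some method beat SGD while using only the resources of SGD, that is, random samples and a memory that is small compared to $n$? We show that the answer is no, even if one asks only for a better constant. We then determine how much speed each bit of memory buys (Table~\ref{tab:rates}).

\begin{table}[t]
\centering
\begin{tabular}{|l l l l|}\hline
method & data reads & memory & chosen reads\\\hline\hline
averaged SGD & $O(1/\epsilon)$ & $O(d)$ numbers & none\\
SAGA & $O(n\log\frac1\epsilon)$ & $O(nd)$ numbers & none\\
SVRG & $O(n\log\frac1\epsilon)$ & $O(d)$ numbers & $n$ per epoch\\
$k$-SVRG & $O(n\log\frac1\epsilon)$ & $\tilde O(dk+n)$ numbers & $\Theta(n)$ per epoch\\
best possible & $\Theta\big(\frac{n^2}S\big(1+\frac{\log(1/\epsilon)}{\log n}\big)\big)$ & $S$ bits & none\\\hline
\end{tabular}
\caption{Costs on strongly convex problems with constant condition number, ignoring the size of the initial gradients. A read is \emph{chosen} if the algorithm names its index. The last row (Theorems~\ref{thm:linear} and~\ref{thm:svrg}) assumes that $S\le n/\log n$ and that a few iterates fit into memory.}
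\label{tab:rates}
\end{table}

\subsection{SGD, SAGA and $k$-SVRG}
\textbf{SGD} sees some data points more often than others. It therefore minimizes a randomly reweighted version of~\eqref{eq:problem}, and the fluctuation of the weights causes the error $1/T$.

\textbf{SAGA} cancels this fluctuation by remembering what every index has contributed so far.

\textbf{SVRG} and \textbf{$k$-SVRG} cancel it by choosing indices. SVRG reads all of them at each snapshot. $k$-SVRG spreads a comparable number of chosen reads over $k$ short phases.

There are many other things an algorithm could do with $S\ll n$ bits. It could sketch the visit counts, store checksums of the data, or monitor a subset of the indices that depends on what it has seen. Our lower bounds cover all such strategies.

\subsection{Contributions}
\begin{itemize}
\item A sharp bound for estimating a sum (Theorem~\ref{thm:sum}). As long as $(n+T)S\ll n^2$, no algorithm improves on a rescaled running sum, which ignores the indices.
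\item Optimality of the SGD error for every regular data distribution, for instance in regularized logistic regression with bounded features (Theorem~\ref{thm:erm}). The algorithm sees the data points themselves, and may know the distribution.
\item The optimal linear rate with $S$ bits on well-conditioned problems (Theorems~\ref{thm:linear} and~\ref{thm:svrg}).
\item The optimal non-convex rate with $S$ bits (Theorems~\ref{thm:nclower} and~\ref{thm:ncupper}). It is the usual rate $n+\sqrt n\,L\Delta/\epsilon^2$ with $n$ replaced by $n^2/S$.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:model} defines the model and Section~\ref{sec:algorithm} gives the routine behind the upper bounds. The results are stated in Section~\ref{sec:theory} and proved in Appendices~\ref{app:sum}--\ref{app:nonconvex}.

\subsection{Related Work}
The closest results come from complexity theory. \citet{razzhan} introduced the random-query model, in which a program with bounded memory receives random input bits with their indices. They proved $TS=\tilde\Omega(n^2)$ for zero-error computation of sensitive Boolean functions. \citet{dinur} extended this to bounded error, for parity and majority among others. Thus the threshold $n^2/S$ is already known, up to logarithms, for computing a sum \emph{exactly}. Failure to compute a sum of signs exactly means a squared error of order $1/n^2$ in their mean. We show that the squared error is $(1-o(1))/(n+T)$ throughout the range below the threshold.

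\citet{arjevani} showed that about $n^2$ samples are needed for high accuracy if the indices are hidden, and \citet{adjl} gave algorithms for that setting. Here the indices are visible and memory is the only restriction. The finite-sum lower bounds of \citet{ws} and \citet{peng} allow unlimited memory. Existing memory lower bounds for regression and convex optimization~\citep{ssv,mssv,mns} compare the memory with the dimension rather than with $n$. Recent methods that avoid full gradients keep a table~\citep{zerosarah}, keep one entry per block of data~\citep{silage}, or read the data in permuted passes~\citep{medyakov}.

Our proof borrows several ideas. Bounding the effect of a \emph{single} index by strong data processing follows \citet{bgmnw} and \citet{daganshamir}. We also use the pinning lemma~\citep{montanari,rt} and the scheme of the van Trees inequality~\citep{gilllevit}. The new part is the control of \emph{pairs} of indices, an approximate form of the cut-and-paste property of \citet{bjks}. The chain constructions follow \citet{carmon} and \citet{peng}, with a different way of hiding each link.

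\section{The Limited Memory Model}\label{sec:model}
An algorithm has a state of $S\ge\log_2n$ bits and a random seed, which it can read for free. The initial state does not depend on the data. In each step $t=1,\dots,T$ it receives an independent uniform index $i_t\in[n]$ and gets access to $f_{i_t}$. It may also \emph{request} components by name, adaptively and at most $Q$ times over the whole run. The new state is an arbitrary measurable function of $t$, the seed, the old state and everything seen in this step. The output is a function of the final state and the seed. We consider two kinds of access.
\begin{description}
\item[Full access] The algorithm receives the data point that defines the component.
\item[Gradient access] In each step the algorithm may evaluate the component and its gradient at up to $J$ adaptively chosen points. SVRG uses $J=2$.
\end{description}

\subsection{Notation}
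The \emph{load} of an algorithm is
\begin{align}
\delta:=\frac{(n+T)S}{n^2}+\frac{Q\log_2n}{n}\,.\label{eq:load}
\end{align}
For $T=O(n)$, the load is small unless the algorithm keeps $\Omega(1)$ bits per data point or makes $\Omega(n/\log n)$ requests. We assume $n\ge2$. The letters $c$ and $C$ denote small and large absolute constants. We write $\kappa=L/\mu$ if $f$ is $\mu$-strongly convex.

\section{The Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg:sweep} computes a full gradient from samples alone. It splits $[n]$ into cohorts of at most $s$ consecutive indices and opens them one after another. The set $U$ holds the indices that are open but not yet seen. The \emph{age} of an index is the number of cohorts opened after its own, and $\Phi:=\sum_{i\in U}2^{\mathrm{age}(i)}$.

\begin{algorithm}[h]
\caption{$\textsc{Sweep}(x,s)$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $g\gets0$, $U\gets\emptyset$
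\WHILE{$U\ne\emptyset$ or some cohort is unopened}
\IF{$\Phi\le s$ and some cohort is unopened}
\STATE open the next cohort and add it to $U$
\ELSE
\STATE receive a sample $i$; if $i\in U$, set $g\gets g+\frac1n\nabla f_i(x)$ and $U\gets U\setminus\{i\}$
\ENDIF
\ENDWHILE
\RETURN $g$
\end{algorithmic}
\end{algorithm}

\paragraph{Memory Requirement.} Old cohorts are forced to be nearly empty, so $U$ has a short description.

\begin{lemma}\label{lem:sweep}
For $1\le s\le n$, Algorithm~\ref{alg:sweep} returns $\nabla f(x)$. Besides $x$ and $g$ it stores $6s+O(\log n)$ bits. Its expected number of samples is at most $\Lambda:=\lceil C(n^2/s+n\log n)\rceil$.
\end{lemma}
\begin{proof}
Each index is added once. Opening a cohort turns $\Phi\le s$ into at most $2\Phi+s$, so always $\Phi\le3s$. The number of sets with this property is at most
$e^{3s}\sum_Ue^{-\Phi(U)}\le e^{3s}\prod_{a\ge0}(1+e^{-2^a})^s\le2^{6s}$.
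If no cohort is opened, then $\E\Phi\le3se^{-t/n}$ after $t$ further samples. By Markov's inequality, the expected wait for the next opening is $O(n)$, and the final wait for $\Phi=0$ is $O(n\log 3s)$.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}
All lower bounds rest on one estimation problem, which we treat in Section~\ref{sec:sum}. We apply it to strongly convex problems in Section~\ref{sec:convex} and to non-convex problems in Section~\ref{sec:nonconvex}.

\subsection{Estimating a Sum}\label{sec:sum}
Let the data be independent uniform labels $y_1,\dots,y_n\in[A]$, where $A\ge2$. Fix functions $g_i\colon[A]\to[-1,1]$ with $\sum_ag_i(a)=0$. The task is to estimate $Z:=\sum_ig_i(y_i)$. Let $v:=\E Z^2\le n$.

\begin{theorem}\label{thm:sum}
The output $\hat Z$ of any algorithm with full access and load $\delta$ satisfies
\begin{align*}
\E(\hat Z-Z)^2\ge\frac n{n+T}\big(v-CA^2\delta^{1/9}n\big)\,.
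\end{align*}
\end{theorem}

A rescaled running sum has error at most $nv/(n+T)$, see~\eqref{eq:running}, so the leading term is exact. We now set up the proof. We may fix the seed and assume that $\delta$ is below a small constant.

\paragraph{Transcripts.} Put
\begin{align*}
p=\frac Tn\,,\quad q=\delta^{1/9}\,,\quad B=\Big\lceil\frac pq+1+p\Big\rceil\,,\quad\omega=\Big(\frac{4BS+Q\log_2n}n\Big)^{1/2}\,,\quad r=\Big\lceil\frac{\omega n}B\Big\rceil\,.
\end{align*}
Then $B\le3(1+p)/q$, $\sqrt\omega\le2q^2$, $Br\le2\omega n$ and $r\le n/4$.

We generate the samples in $B$ \emph{windows}. In each window every index is drawn an independent Poisson$(q)$ number of times, and the draws are presented in random order. The algorithm ignores all draws after the first $T$, and outputs $0$ if there are fewer. Let $X_{i,m}$ indicate that $i$ is drawn in window $m$. These indicators are independent with mean $\alpha:=1-e^{-q}$.

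The \emph{message} of window $m$ consists of the state at its end, the number of steps made so far, and the list of indices requested in the window. We also \emph{pin} a uniformly random set of indices, whose size is uniform in $\{0,\dots,r-1\}$. The \emph{record} of the window consists of the message, the pinned set, and the values $X_{i,m}$ on that set. The \emph{transcript} $\Pi$ is the sequence of all records.

Condition on $y$ and on the first $m$ records. Let $\pi_{i,m}$ be the conditional mean of $X_{i,m}$. Let $\gamma_{ij,m}$ and $\iota_{ij,m}$ be the covariance and the mutual information of $X_{i,m}$ and $X_{j,m}$ under this conditional law. For a finite sequence $\xi$ and for $i\ne j$ define
\begin{align*}
\tn\xi:=\max_m|\xi_1+\dots+\xi_m|+\norm\xi_2\,,\qquad\Gamma_{ij}:=\tn{\gamma_{ij}}^2+\sum_m\iota_{ij,m}\,,\qquad\theta_{ij,m}:=\frac{\gamma_{ij,m}}{(1-\pi_{i,m})(1-\pi_{j,m})}\,.
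\end{align*}

\paragraph{Test Function.} Fix $i$ and all other labels. Let $\sP_a$ be the probability of $\Pi$ when $y_i=a$. Let $\sP_0$ be the probability of obtaining $\Pi$ without requesting $i$, given that $i$ is never drawn. If $\sP_0=0$, set $w_i:=0$. Otherwise let $\lambda^a$ be the sequence of per-window log-likelihood ratios of $\sP_a$ against $\sP_0$, and set
\begin{align*}
\chi_i:=\Big(1-\max_{a\in[A]}\tn{\lambda^a}\Big)_+\,,\qquad w_i:=\frac{\sP_0\chi_i}{\sP_{y_i}}\,.
\end{align*}
Thus $w_i$ is close to $1$ if the transcript would have been about equally likely without data point $i$. Our test function is $W:=\sum_ig_i(y_i)w_i$.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:sum}]
The product $\sP_{y_i}w_i$ does not depend on $y_i$. Hence $W$ is orthogonal to $\hat Z$, while $\E[ZW]\approx v$. It remains to show that $\E W^2$ is at most about $(1+p)v$. The contribution of a pair $i\ne j$ to $\E W^2$ is, up to a small error, minus a weighted sum of the covariances $\gamma_{ij,m}$. Covariance matrices are positive semidefinite, so all pairs together contribute at most the diagonal terms. These amount to about $qv$ per window. Details are in Appendix~\ref{app:sum}.
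\end{proof}

Three lemmas make this precise. The first says that a small memory knows little about which indices were drawn.

\begin{lemma}\label{lem:info}
We have $\sum_{i,m}\E(\pi_{i,m}-\alpha)^2\le3\omega n$ and $\sum_{i\ne j}\E\Gamma_{ij}\le C\omega nB$.
\end{lemma}

\begin{lemma}\label{lem:weights}
We have $0\le w_i\le1$ and $\sum_i\E(1-w_i)\le CAn\sqrt\omega$.
\end{lemma}

The last lemma is the central one. The expression inside its expectation is zero when $w_iw_j=0$.

\begin{lemma}\label{lem:pairs}
For $i\ne j$, \ $\big|\E\big[g_i(y_i)g_j(y_j)w_iw_j\big(1+\sum_m\theta_{ij,m}\big)\big]\big|\le CA^2\,\E\Gamma_{ij}$.
\end{lemma}

\subsection{Strongly Convex Problems}\label{sec:convex}
Let $f_i=\phi(\cdot\,;\xi_i)$, where $\xi_1,\dots,\xi_n$ are drawn independently from a fixed distribution. Let $x^\circ$ minimize $\E\phi(\cdot\,;\xi)$. We call the problem \emph{regular} if, uniformly in $\xi$, the Hessian of $\phi(\cdot\,;\xi)$ is Lipschitz and lies between $\mu I\succ0$ and $LI$, and $\nabla\phi(x^\circ;\xi)$ is bounded. Put
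\begin{align*}
H:=\E\nabla^2\phi(x^\circ;\xi)\,,\qquad\Sigma:=\E\,\nabla\phi(x^\circ;\xi)\nabla\phi(x^\circ;\xi)^\top.
\end{align*}

\begin{theorem}\label{thm:erm}
Fix any regular problem. For each $n$ take an algorithm with full access and output $\hat x$, and suppose that the loads tend to zero. Then
\begin{align*}
\liminf_{n\to\infty}\ (n+T)\,\E\big[f(\hat x)-f^\star\big]\ge\tfrac12\tr(H^{-1}\Sigma)\,.
\end{align*}
For every sequence $T=o(n^2)$, the value on the right is attained by an algorithm that knows the distribution and has $Q=0$ and $S=O(\log n)$.
\end{theorem}

\begin{remark}[Relation to SGD]
For $T\gg n$ the bound is $\tr(H^{-1}\Sigma)/(2T)$, the classical asymptotic error of averaged SGD~\citep{pj}. That value is known to be optimal when every sample is fresh, because the samples contain no more information. In Theorem~\ref{thm:erm} the error is measured on the training set, and after $O(n\log n)$ steps the samples determine $f$ exactly. The only obstruction is memory.
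\end{remark}

\begin{remark}[Least squares in any dimension]
Let $f_i(x)=\frac12(\lin{a_i,x-x^\circ}-\sigma y_i)^2$ with independent signs $y_i$. Suppose $\frac1n\sum_ia_ia_i^\top=I$ and $\norm{a_i}_\infty\le G$. Then $f(x)-f^\star=\frac12\norm{x-x^\circ-\frac\sigma n\sum_ia_iy_i}^2$. Applying Theorem~\ref{thm:sum} to each coordinate gives
\begin{align*}
\E[f(\hat x)-f^\star]\ge(1-CG^2\delta^{1/9})\frac{\sigma^2d}{2(n+T)}\qquad\text{for all $n$ and $d$.}
\end{align*}
\end{remark}

\paragraph{Convergence Results.} Once $T$ exceeds $Cn^2/S$, linear convergence is possible. The next two theorems determine its rate.

\begin{theorem}\label{thm:linear}
Let $\log_2n\le S\le cn$, $0<\epsilon\le1/1200$ and $J\ge1$. There is a dimension $d$, polylogarithmic in $nJ/\epsilon$, with the following property. Suppose an algorithm with gradient access and $Q=0$ achieves $f(\hat x)-f^\star\le\epsilon(f(0)-f^\star)$ with probability at least $1/2$ whenever all components are $\frac12$-strongly convex and $\frac32$-smooth. Then
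\begin{align*}
T\ge c\,\frac{n^2}S\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\,.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:svrg}
Let the $f_i$ be convex and let $f$ be $\mu$-strongly convex. Run SVRG with inner loops of length $\ell=\max\{\Lambda,100\kappa\}$ and stepsize $\eta=\frac1L\sqrt{\kappa/\ell}$, and compute full gradients by Algorithm~\ref{alg:sweep}. Then $Q=0$, an outer loop takes at most $2\ell$ samples in expectation, and the snapshots satisfy
\begin{align*}
\E[f(\tilde x^m)-f^\star]\le\big(4\sqrt{\kappa/\ell}\big)^m\big(f(\tilde x^0)-f^\star\big)\,.
\end{align*}
\end{theorem}
\begin{proof}
By \citet[Theorem~1]{svrg}, with a uniformly random inner iterate as the next snapshot, each outer loop contracts the expected suboptimality by $\frac1{\mu\eta(1-2L\eta)\ell}+\frac{2L\eta}{1-2L\eta}$. This is at most $4\sqrt{\kappa/\ell}$. Lemma~\ref{lem:sweep} gives the cost.
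\end{proof}

\begin{remark}[Tightness]
Take $s=\Theta(S)$ with $S\le n/\log n$, and let $\kappa\le\sqrt n$. Then $\ell=\Theta(n^2/S)$ and Theorem~\ref{thm:svrg} matches Theorem~\ref{thm:linear}. Four outer loops reduce the error by a factor $O(\kappa^2/\ell^2)$. So the threshold $TS\asymp n^2$ in Theorem~\ref{thm:erm} is correct up to a constant factor.
\end{remark}

\begin{remark}[Finite precision]
Theorem~\ref{thm:svrg} is stated in exact arithmetic and stores $O(1)$ vectors. Its inner steps are nonexpansive, so rounding errors within an outer loop only add up. Since $\sqrt{f-f^\star}$ is Lipschitz, they enter the recursion for $(\E[f-f^\star])^{1/2}$ additively. For constant success probability it therefore suffices that the number of bits per entry is logarithmic in $n$, $d$, $\kappa$, $1/\epsilon$ and the scale of the initial gradients.
\end{remark}

\subsection{Non-convex Problems}\label{sec:nonconvex}
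We now assume only that the $f_i$ are $L$-smooth and that $f(0)-f^\star\le\Delta$. The goal is a point with $\norm{\nabla f(\hat x)}\le\epsilon$. Put $K:=L\Delta/\epsilon^2$. With unlimited memory and chosen reads the complexity is $\Theta(n+\sqrt nK)$~\citep{spider,peng}.

\begin{theorem}\label{thm:nclower}
Let $\log_2n\le S\le cn$, $K\ge600$ and $J\ge1$. In some dimension $d=O\big((1+K\sqrt S/n)\log^2(nKJ)\big)$, every algorithm with gradient access and $Q=0$ that succeeds with probability at least $1/2$ on all such problems needs
\begin{align*}
T\ge c\Big(\frac{n^2}S+\frac{nK}{\sqrt S}\Big)\,.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:ncupper}
Let $K\ge1$ and $\max_i\norm{\nabla f_i(0)}\le G$, and suppose
$Cd\log\big(ndK(1+G/\epsilon)\big)\le S\le n/\log n$.
There is an algorithm with $S$ bits, $J=2$ and $Q=0$ that succeeds with probability at least $4/5$ after $O(n^2/S+nK/\sqrt S)$ samples.
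\end{theorem}

\begin{remark}[Range of tightness]
For $J=2$, the hard instances satisfy the memory assumption of Theorem~\ref{thm:ncupper} whenever $\log^Cn\le S\le n/\log n$ and $K\le n\sqrt S/\log^Cn$. The second term of the rate dominates from $K=n/\sqrt S$ onward.
\end{remark}

Theorems~\ref{thm:linear} and~\ref{thm:nclower} follow from one lemma. It hides $N$ directions, each the mean of $n$ long vectors, which must be discovered in order. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$ and $\psi'\le8$.

\begin{lemma}\label{lem:chain}
There is $c_0>0$ such that the following holds. Let $\log_2n\le S\le c_0n$ and $N,J\ge1$. Put $M=\lfloor c_0n^2/S\rfloor$, $R=\lfloor c_0M\rfloor$ and $D=\lceil C\log^2(nNJ)\rceil$. Let $F_0,\dots,F_N$ be smooth functions, and let $u_1,\dots,u_N$ be smooth maps from $\R^{ND}$ to the unit ball of $\R^D$. For vectors $z_{ij}\in\R^D$ define
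\begin{align}
v_j=\frac1n\sum_iz_{ij}\,,\quad\beta_0=1\,,\quad\beta_j(x)=\lin{v_j,u_j(x)}\,,\quad f_i(x)=F_0(x)+\sum_{j=1}^N\psi(\beta_{j-1}(x))F_j(x,z_{ij})\,.\label{eq:chain}
\end{align}
For every algorithm with gradient access, $Q=0$ and $T\le NR/2$, there are vectors with $\norm{z_{ij}}\le6\sqrt M$ and $1\le\norm{v_j}\le2$ for which $\beta_N(\hat x)\le\frac14$ with probability at least $0.9$.
\end{lemma}

\section{Conclusion}
An algorithm that does not choose its data cannot reduce variance until the product of its memory and its number of samples reaches the order $n^2$. Before that point the error of averaged SGD is optimal on every regular problem. After it, in the two settings studied here, the sum is as hard as one with $n^2/S$ terms.

We have not determined the dependence on large condition numbers. Theorems~\ref{thm:linear} and~\ref{thm:nclower} use gradient access, and we do not know whether they extend to full access. The exponent $1/9$ in Theorem~\ref{thm:sum} has not been optimized.

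\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Definitions and Notations}
\paragraph{Sequence Norm.} The norm $\tn\xi$ does not decrease when $\xi$ is extended, and $\tn\xi\le2\norm\xi_1$. For a martingale difference sequence, Doob's inequality gives
\begin{align}
\E\tn\xi^2\le10\,\E\norm\xi_2^2\,.\label{eq:doob}
\end{align}
Since $|\log(1+t)-t|\le t^2$ for $|t|\le\frac12$, every sequence with entries at least $-1$ satisfies
\begin{align}
\min\{\tn{\log(1+\xi)},1\}\le2\tn\xi\,.\label{eq:log}
\end{align}

\paragraph{Information Inequalities.} Entropies are in nats. We use Pinsker's inequality and the bound $\mathrm{KL}(\nu\,\|\,\nu')\ge\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$.

\paragraph{Running Sums.} Let $Y_1,\dots,Y_n$ be independent and centered, with average $\bar Y$ and average variance $\sigma^2$. Then $\E(\sum_{t\le T}Y_{i_t})^2=\sigma^2T(n+T-1)/n$ and $\E[\bar Y\sum_{t\le T}Y_{i_t}]=\sigma^2T/n$. Hence
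\begin{align}
\E\Big(\frac{\sum_{t\le T}Y_{i_t}}{n+T-1}-\bar Y\Big)^2=\frac{\sigma^2(n-1)}{n(n+T-1)}\in\Big[\frac{\sigma^2}{2(n+T)},\frac{\sigma^2}{n+T}\Big]\,.\label{eq:running}
\end{align}

\paragraph{Window Kernels.} For a set $I$ of at most two indices, let $\sK_{y,I}$ be $e^{q|I|}$ times the probability, given $y$ and the previous message, that a window produces a given record while no index of $I$ is drawn or requested. This kernel does not depend on the labels in $I$, and its sum over records is at most $1$. For $i\in I$,
\begin{align}
\sK_{y,I\setminus\{i\}}\ge e^{-q}\sK_{y,I}\,.\label{eq:dom}
\end{align}
If $\sK_{y,\emptyset}>0$ and the record requests none of the omitted indices, Bayes' rule gives
\begin{align}
\frac{\sK_{y,\{i\}}}{\sK_{y,\emptyset}}=e^q(1-\pi_{i,m})\,,\qquad\frac{\sK_{y,\{i,j\}}}{\sK_{y,\emptyset}}=e^{2q}\big((1-\pi_{i,m})(1-\pi_{j,m})+\gamma_{ij,m}\big)\,.\label{eq:bayes}
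\end{align}
As in Section~\ref{sec:sum}, we display only the labels under consideration, and write $0$ for an omitted index. The product of the kernels over the first $m$ windows is $\sP^m$, and $\sP=\sP^B$.

\section{Proofs for Estimating a Sum}\label{app:sum}
\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $\mathcal H_m$ be the entropy of the message $\mathcal M$ of window $m$, given the realized $y$ and earlier records. Since $\delta$ is small, $T+1\le n^2$ and $Q+1\le n$. The state, the step counter and the number of requests therefore take at most $4S$ bits, and each request takes $\log_2n$ bits. Thus $\sum_m\E\mathcal H_m\le\omega^2n$.

Condition on $y$ and the earlier records, and drop the subscript $m$. The pinned set is independent of $X$, so the record carries at most $\mathcal H_m+r$ nats about $X$. The $X_i$ are independent, so Pinsker's inequality gives $\sum_i\E(\pi_i-\alpha)^2\le\mathcal H_m+r$. Summing over $m$ proves the first claim.

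For the second claim, let $\sigma$ be a uniformly random ordering of $[n]$. Let $h_k$ be the conditional entropy of $X_{\sigma(k+1)}$ given $\mathcal M,\sigma,X_{\sigma(1)},\dots,X_{\sigma(k)}$, and let $h$ be the entropy of $X_1$. The numbers $h-h_k$ are nonnegative and nondecreasing, and they sum to $I(X;\mathcal M)\le\mathcal H_m$. Hence $h_0-h_r\le\mathcal H_m/(n-r)$. The difference $h_k-h_{k+1}$ is the average of $\iota_{ij}$ over unpinned pairs when $k$ indices are pinned. Other pairs have $\iota_{ij}=0$. Averaging over $k<r$ and summing over $m$ gives
\begin{align*}
\sum_m\sum_{i\ne j}\E\iota_{ij,m}\le\frac{n^2}r\cdot\frac{\omega^2n}{n-r}\le2\omega nB\,.
\end{align*}
By Pinsker's inequality, $\gamma_{ij,m}^2\le\iota_{ij,m}$.

Let $V_m$ be the covariance matrix of $(\pi_{i,m})_i$ given $y$ and the earlier records. By the law of total covariance, $V_m\preceq I$, and for $i\ne j$ the sequence $\gamma_{ij,m}+(V_m)_{ij}$ consists of martingale differences. With~\eqref{eq:doob} and Cauchy--Schwarz,
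\begin{align*}
\sum_{i\ne j}\E\tn{\gamma_{ij}}^2\le C\sum_m\sum_{i\ne j}\E\gamma_{ij,m}^2+CB\sum_m\E\norm{V_m}_F^2\,.
\end{align*}
Finally $\norm{V_m}_F^2\le\tr V_m$, and $\sum_m\E\tr V_m\le3\omega n$ by the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The bound $w_i\le1$ follows from $e^t(1-t)\le1$. Fix $i$ and the other labels, and write $\E_a$ for expectation when $y_i=a$. Under this law, $\xi_m:=e^q(1-\pi_{i,m})-1=-e^q(\pi_{i,m}-\alpha)$ is a martingale difference sequence. Put $D^a:=\min\{\tn{\log(1+\xi)},1\}$. By~\eqref{eq:doob} and~\eqref{eq:log},
\begin{align*}
\varepsilon_a:=\E_aD^a\le C\Big(\sum_m\E_a(\pi_{i,m}-\alpha)^2\Big)^{1/2}.
\end{align*}
If $\sP_0>0$, then $\lambda^a=-\log(1+\xi)$ by~\eqref{eq:bayes}. So for every label $b$,
\begin{align*}
\E_bw_i=\sum_\Pi\sP_0\chi_i\ge\sum_\Pi\sP_0-\sum_a\sum_\Pi\sP_0D^a.
\end{align*}
If $\Pi$ does not request $i$, then $\sP_0\ge(1-D^b)\sP_b$. Hence $\sum_\Pi\sP_0\ge1-\varepsilon_b-\Pr_b(i\text{ is requested})$.

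To bound $\sum_\Pi\sP_0D^a$, let $\tau$ be the first window at which the norm of the prefix of $\log(1+\xi)$ reaches $1$, or $\tau=B$ if there is none. The first $\tau$ records determine $D^a$, and $\sP_0^\tau\le e^{1+q}\sP_a^\tau$. Summing out the later records gives $\sum_\Pi\sP_0D^a\le e^2\varepsilon_a$.

Now average over the labels and sum over $i$. By Cauchy--Schwarz and Lemma~\ref{lem:info}, $\sum_i\E(1-w_i)\le CAn\sqrt\omega+Q$. Since $Q\le\omega^2n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Fix the labels outside $\{i,j\}$. A subscript or superscript $ab$ means that $i$ has label $a$ and $j$ has label $b$, with $0$ for an omitted index. We drop the subscripts $ij$. Wherever the kernels are positive, define the sequences
\begin{align*}
\lambda^{ab}:=\log\frac{\sK_{ab}}{\sK_{0b}}\,,\qquad\nu^{ab}:=\log\frac{\sK_{ab}}{\sK_{a0}}\,,\qquad\zeta^{ab}:=\log\frac{\sK_{ab}\sK_{00}}{\sK_{a0}\sK_{0b}}\,.
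\end{align*}
By~\eqref{eq:bayes}, for $a,b\in[A]$,
\begin{align}
\zeta^{ab}=\log(1+\theta^{ab})=\lambda^{ab}-\lambda^{a0}=\nu^{ab}-\nu^{0b}.\label{eq:zeta}
\end{align}
Also $\theta^{ab}=e^{2q}\gamma^{ab}\exp(\lambda^{ab}+\nu^{ab})$ entrywise. If $\norm{\lambda^{ab}}_2$ and $\norm{\nu^{ab}}_2$ are bounded, Cauchy--Schwarz gives $\norm{\theta^{ab}-e^{2q}\gamma^{ab}}_1\le C\norm{\gamma^{ab}}_2$. Thus, on any prefix of a transcript,
\begin{align}
\tn{\lambda^{ab}},\ \tn{\nu^{ab}}=O(1)\quad\Longrightarrow\quad\tn{\theta^{ab}}\le C\tn{\gamma^{ab}}\,.\label{eq:theta}
\end{align}

Call $(a',b')\in[A]^2$ \emph{active} for $\Pi$ if $\sP_{a'b'}>0$ and $w_iw_j>0$ with these labels. Then $\Pi$ requests neither $i$ nor $j$, and
\begin{align}
\tn{\lambda^{ab'}}<1\quad\text{and}\quad\tn{\nu^{a'b}}<1\qquad\text{for all }a,b\in[A]\,.\label{eq:active}
\end{align}
Only transcripts with an active pair contribute, so we consider only those. Call a prefix of length $m$ \emph{tame} if $\sP^m_{00}>0$ and $\tn{\zeta^{ab}}\le1$ on it for all $a,b\in[A]$. On a tame prefix, \eqref{eq:zeta} and~\eqref{eq:active} bound the norms of all $\lambda^{a0},\nu^{0b}$ by $2$, and then those of all $\lambda^{ab},\nu^{ab}$ by $3$. In particular all $\sP^m_{ab}$ agree up to constant factors.

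\emph{Tame transcripts.} Let $\bar\zeta:=\max_{a,b}\tn{\zeta^{ab}}\le1$. For $b\in\{0,\dots,A\}$ put $\chi_i^b:=(1-\max_a\tn{\lambda^{ab}})_+$, and define $\chi_j^a$ in the same way from $\nu$. With labels $(a,b)$,
\begin{align*}
\sP_{ab}\,w_iw_j\Big(1+\sum_m\theta^{ab}_m\Big)=\sP_{00}\,\chi_i^b\chi_j^a\,e^{-\sum_m\zeta^{ab}_m}\Big(1+\sum_m\big(e^{\zeta^{ab}_m}-1\big)\Big)=\sP_{00}\big(\chi_i^b\chi_j^a+O(\bar\zeta^2)\big)\,.
\end{align*}
Multiply by $g_i(a)g_j(b)$ and average over $a$ and $b$. The main term factors as
\begin{align*}
\sP_{00}\Big(\frac1A\sum_ag_i(a)\chi_j^a\Big)\Big(\frac1A\sum_bg_j(b)\chi_i^b\Big)\,.
\end{align*}
By~\eqref{eq:zeta}, $|\chi_i^b-\chi_i^0|\le\bar\zeta$ and $|\chi_j^a-\chi_j^0|\le\bar\zeta$. Since $g_i$ and $g_j$ are centered, each bracket is at most $\bar\zeta$ in absolute value. So the transcript contributes at most $C\sP_{00}\bar\zeta^2$. By~\eqref{eq:log} and~\eqref{eq:theta}, this is at most $C\sum_{a,b}\sP_{ab}\Gamma^{ab}$.

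\emph{Other transcripts.} By~\eqref{eq:theta}, the integrand at an active pair $(a',b')$ is at most $2+C\Gamma^{a'b'}$ in absolute value. It therefore suffices to prove
\begin{align}
\Pr\nolimits_{a'b'}\big((a',b')\text{ is active and $\Pi$ is not tame}\big)\le C\sum_{a,b\in[A]}\E_{ab}\Gamma\,.\label{eq:wild}
\end{align}
For such a transcript, take its shortest prefix that is not tame, and let $m$ be its length. Let $\Gamma_m$ be $\Gamma$ evaluated on this prefix. We claim that
\begin{align}
\sP^m_{a'b'}\le C\,\sP^m_{ab}\,\Gamma^{ab}_m\qquad\text{for some }a,b\in[A]\,.\label{eq:charge}
\end{align}
None of these prefixes extends another, and $\Gamma_m\le\Gamma$. So summing~\eqref{eq:charge} over them gives~\eqref{eq:wild}.

It remains to prove~\eqref{eq:charge}. The prefix of length $m-1$ is tame, so all $\sP^{m-1}_{ab}$ are comparable. From now on, kernels refer to window $m$. By~\eqref{eq:active}, the kernels $\sK_{ab'}$, $\sK_{a'b}$, $\sK_{0b'}$ and $\sK_{a'0}$ are all comparable to $\sK_{a'b'}$.

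If $\theta_m^{a'b'}\le-\frac12$, then $\Gamma_m^{a'b'}\ge c$ by~\eqref{eq:theta}, and~\eqref{eq:charge} holds with $(a,b)=(a',b')$. Otherwise $\sK_{00}\ge c\sK_{a'b'}$ by~\eqref{eq:zeta}. Then~\eqref{eq:dom} gives, for all $a,b\in[A]$,
\begin{align*}
e^{-q}\sK_{00}\le\sK_{a0}\le e^q\sK_{ab'}\le C\sK_{00}\,,\qquad\sK_{ab}\ge e^{-2q}\sK_{00}\,,
\end{align*}
and $\sK_{0b}$ is comparable to $\sK_{00}$ in the same way. As $\sP^m_{00}>0$ and the prefix is not tame, some $(a,b)$ has $\tn{\zeta^{ab}}>1$ on it. There are two cases.
\begin{itemize}
\item Suppose $\theta_m^{ab}<1$. Then $\sK_{ab}\le2\sK_{a0}\sK_{0b}/\sK_{00}\le C\sK_{00}$, so the last entries of $\lambda^{ab}$ and $\nu^{ab}$ are bounded. Now~\eqref{eq:log} and~\eqref{eq:theta} give $\Gamma_m^{ab}\ge c$. Together with $\sK_{ab}\ge c\sK_{a'b'}$ this is~\eqref{eq:charge}.
\item Suppose $\theta_m^{ab}\ge1$. With labels $(a,b)$, the conditional probability of $X_{i,m}=X_{j,m}=0$ is $t:=e^{-2q}\sK_{00}/\sK_{ab}$. The product of the two marginal probabilities is at most $t/2$. Hence $\iota_m^{ab}\ge(\sqrt t-\sqrt{t/2})^2\ge t/12$. So $\sK_{ab}\Gamma_m^{ab}\ge c\sK_{00}\ge c\sK_{a'b'}$, which is~\eqref{eq:charge}.
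\end{itemize}
Both kinds of transcripts thus contribute at most $C\sum_{a,b}\E_{ab}\Gamma$. Averaging over the other labels turns this into $CA^2\,\E\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
If $\delta$ is not small, the bound is vacuous because $v\le n$. The total number of draws is Poisson with mean at least $T+q(n+T)$. It is below $T$ with probability at most $e^{-q^2(n+T)/4}\le e^{-n^{7/9}/4}$, since $\delta\ge1/n$. Passing to windows therefore increases the squared error by at most $n^2e^{-n^{7/9}/4}\le Cqn/(1+p)$. So it suffices to treat the windowed process.

Write $g_i$ for $g_i(y_i)$. Since $\sP_{y_i}w_i$ does not depend on $y_i$, the variable $g_iw_i$ is orthogonal to every function of $\Pi$ and the other labels. One such function is $Z-g_i-\hat Z$. By Lemma~\ref{lem:weights},
\begin{align*}
\E[(Z-\hat Z)W]=\sum_i\E[g_i^2w_i]\ge v-CAn\sqrt\omega\,.
\end{align*}

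For each outcome and each $m$, the matrix $(\gamma_{ij,m})_{ij}$ is positive semidefinite with diagonal $\pi_{i,m}(1-\pi_{i,m})$. Apply it to the vector with entries $g_iw_i/(1-\pi_{i,m})$, taken as zero where $w_i=0$. This gives
\begin{align*}
-\sum_{i\ne j}g_ig_jw_iw_j\theta_{ij,m}\le\sum_ig_i^2w_i^2\frac{\pi_{i,m}}{1-\pi_{i,m}}\le(e^q-1)\sum_ig_i^2+C\sum_i|\pi_{i,m}-\alpha|\,.
\end{align*}
The last step uses that $1-\pi_{i,m}\ge e^{-1-q}$ when $w_i>0$. Sum over $m$ and apply Lemmas~\ref{lem:info} and~\ref{lem:pairs}:
\begin{align*}
\E W^2\le v+B(e^q-1)v+CA^2nB\sqrt\omega\le(1+p)(v+CA^2qn)\,.
\end{align*}
Finally,
\begin{align*}
\E(Z-\hat Z)^2\ge\frac{2\,\E[(Z-\hat Z)W]}{1+p}-\frac{\E W^2}{(1+p)^2}\ge\frac{v-CA^2qn}{1+p}\,.&\qedhere
\end{align*}
\end{proof}

\section{Proofs for Convex Problems}\label{app:convex}
\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Constants in this proof may depend on the problem. Let $x^\star$ minimize $f$. Put $Y_i:=H^{-1/2}\nabla\phi(x^\circ;\xi_i)$, with average $\bar Y$. These vectors are independent, centered and bounded by some $G$, and $\E\norm{Y_i}^2=\sigma^2:=\tr(H^{-1}\Sigma)$.

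\emph{Estimating $\bar Y$.} Generate $\xi_i$ by drawing $A$ independent candidates and letting a uniform label $y_i$ select one. Condition on the candidates. For one coordinate, let $g_i(a)$ be the value of that coordinate of $Y_i$ at candidate $a$, minus its average over the candidates, divided by $2G$. Centering multiplies the expected variance by $1-1/A$. Apply Theorem~\ref{thm:sum}, average over the candidates, and sum over the coordinates. Letting $n\to\infty$ and then $A\to\infty$ shows that every function $\hat Y$ of the output satisfies
\begin{align}
\liminf\,(n+T)\,\E\norm{\hat Y-\bar Y}^2\ge\sigma^2.\label{eq:meanbound}
\end{align}

\emph{Linearization.} Strong convexity gives $\norm{x^\star-x^\circ}=O(\norm{\bar Y})$. Expanding $\nabla f(x^\star)=0$ around $x^\circ$ gives
\begin{align}
H^{1/2}(x^\star-x^\circ)+\bar Y=O\big(\norm{\nabla^2f(x^\circ)-H}\,\norm{\bar Y}+\norm{\bar Y}^2\big)\,.\label{eq:linearize}
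\end{align}
The right side has second moment $O(n^{-2})$. This is $o(1/(n+T))$, because the load tends to zero.

\emph{From distance to suboptimality.} Let $x'=\hat x$ if $\norm{\hat x-x^\circ}\le n^{-1/8}$, and $x'=x^\circ$ otherwise. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(\sqrt n)}$ both $\norm{x^\star-x^\circ}$ and $\norm{\nabla^2f(x^\circ)-H}$ are at most $n^{-1/4}$. In that case
\begin{align*}
f(\hat x)-f^\star\ge\tfrac12(1-o(1))\norm{H^{1/2}(x'-x^\star)}^2.
\end{align*}
Indeed, if $\norm{\hat x-x^\circ}\le n^{-1/8}$, the Hessian of $f$ between $\hat x$ and $x^\star$ is $H+o(1)$. Otherwise the left side is $\Omega(n^{-1/4})$ and the right side is $O(n^{-1/2})$. The exceptional event is negligible since $x'-x^\star$ is bounded. Now use~\eqref{eq:linearize} and~\eqref{eq:meanbound} with $\hat Y=-H^{1/2}(x'-x^\circ)$.

\emph{Attainment.} Output $\hat x=x^\circ-H^{-1/2}\sum_tY_{i_t}/(n+T-1)$, keeping the sum to precision $n^{-3}$. This point is bounded, and it lies within $n^{-1/8}$ of $x^\circ$ except with probability $e^{-\Omega(\sqrt n)}$. The same quadratic expansion, together with~\eqref{eq:running} and~\eqref{eq:linearize}, gives the limit $\sigma^2/2$.
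\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We draw the $N$ \emph{links} $(z_{ij})_i$ independently, and first describe one of them.

\emph{One link.} Draw $y_1,\dots,y_n\in\{\pm1\}^D$ uniformly. For each coordinate $k$ draw $M$ independent uniform indices, and let $h_k$ be the sum of the $k$-th coordinates of the corresponding $y_i$, divided by $n+M-1$. By~\eqref{eq:running}, $\tau^2:=\E(\bar y_k-h_k)^2$ lies between $\frac1{2(n+M)}$ and $\frac1{n+M}$. Set
\begin{align*}
z_i:=\frac{\sqrt{2/D}}\tau(y_i-h)\,,\qquad v:=\frac1n\sum_iz_i\,.
\end{align*}
Since $M\ge n$, we have $\norm{z_i}\le6\sqrt M$. The coordinates of $v$ are independent and centered with variance $2/D$. They are sub-Gaussian at scale $C/\sqrt D$. To see this, apply Hoeffding's lemma to both terms on the right of
\begin{align*}
(n+M-1)(\bar y_k-h_k)=(n-1)\bar y_k-\sum_{t\le M}(y_{i_t,k}-\bar y_k)\,.
\end{align*}
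Consequently $1\le\norm v\le2$ except with probability $Ce^{-cD}$, and $\Pr(\lin{u,v}>\frac14)\le e^{-cD}$ for each fixed $u$ in the unit ball.

\emph{A link takes $R$ samples.} Consider a procedure with $S$ bits whose seed and initial state are independent of the link. It sees $z_i$ for one index determined by its seed, and then $R$ samples $(i,z_i)$. After each observation it names up to $J+1$ vectors in the unit ball. Let $P$ be the probability that it names some $u$ with $\lin{u,v}>\frac14$. We claim $P\le1/50$.

Let $\varepsilon_0$ be a small absolute constant. Choose $E\subset[D]$ by independent fair coins, and write $\lin{\cdot,\cdot}_E$ for the inner product restricted to $E$. The run does not depend on $E$. For each named $u$, the difference $\lin{u,v}_E-\lin{u,v}_{E^c}$ is thus a Rademacher sum with variance at most $\norm v_\infty^2$. This is $O(\log D/D)$ with probability at least $1-\varepsilon_0/2$. By Hoeffding's inequality and the choice of $D$, all these differences are at most $\frac1{20}$ in absolute value, except with probability $\varepsilon_0$.

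Let $\hat u$ be the first named vector with $\lin{u,v}_E>\frac1{10}$, or $\hat u=0$ if there is none. Outside the exceptional event, $\lin{\hat u,v}_{E^c}$ is nonnegative, and it is at least $\frac1{20}$ if the procedure succeeds. Therefore
\begin{align}
\E\lin{\hat u,v}_{E^c}\ge\frac{P-\varepsilon_0}{20}-\sqrt{2\varepsilon_0}\,.\label{eq:half}
\end{align}

Now fix $E$ and $k\notin E$. We build an algorithm for the labels $(y_{i,k})_i$, whose seed includes the data of all other coordinates. It computes $h_k$ from its first $M$ samples, requests one index, and simulates the procedure on $R$ further samples. It can recognize $\hat u$, since the seed determines $v$ on $E$. At that moment it freezes the time, the previous state, the current sample and $h_k$, from which $\hat u$ can be recomputed. This takes $O(S)$ bits, so the load is $O(c_0)$. For small enough $c_0$, Theorem~\ref{thm:sum} gives, for every real $t$,
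\begin{align*}
\E(\bar y_k-h_k-t\hat u_k)^2\ge\frac{1-Cc_0^{1/9}}{n+M+R}\ge(1-\varepsilon_0)\tau^2.
\end{align*}
Optimizing over $t$ yields $(\E\hat u_kv_k)^2\le\varepsilon_0\,\E\hat u_k^2\,\E v_k^2$. By Cauchy--Schwarz over $k$, we get $\E\lin{\hat u,v}_{E^c}\le\sqrt{2\varepsilon_0}$. With~\eqref{eq:half} this proves $P\le1/50$.

\emph{All links.} Treat the output as one more query, and run the algorithm against the following staged oracle. It starts in stage $1$. In stage $j$ it answers using only $F_0$ and the first $j$ terms of the sum in~\eqref{eq:chain}. A query made in stage $j\le N$ with $\beta_j>\frac14$ ends that stage, and is answered in stage $j+1$.

The queries made before stage $j$ are independent of link $j$. By a union bound, except with probability $1/100$, none of them has $\beta_j>\frac14$, for any $j$. On this event the staged oracle agrees with the true one, because $\psi$ and $\psi'$ vanish on $(-\infty,\frac14]$. On the same event, $\beta_N(\hat x)>\frac14$ is possible only if all $N$ stages end.

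Condition on the earlier links and on the history up to the start of stage $j$. The answers in that stage depend on link $j$ only through the vector $z_{ij}$ of the current index. By the claim, the stage ends within $R$ new samples with probability at most $1/50$. If all stages end within $NR/2$ samples, then at least $N/2$ of them are this short. By Markov's inequality this has probability at most $1/25$.

Hence $\Pr(\beta_N(\hat x)>\frac14)\le1/20$. All $\norm{v_j}$ lie in $[1,2]$ with probability at least $0.99$, so a realization with the stated properties exists.
\end{proof}

In both applications, $x=(x_1,\dots,x_N)$ with $x_j\in\R^D$, and $\rho(z):=z/\sqrt{1+\norm z^2}$. The Jacobian is $\rho'(z)=(I-\rho(z)\rho(z)^\top)/\sqrt{1+\norm z^2}$. The first two derivatives of $\rho$ are bounded independently of $D$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\vartheta=c/\sqrt M$, $r_j=(\vartheta/10)^j$ and $u_j(x)=\rho(x_j/r_j)$. Define
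\begin{align}
f_i(x)=\tfrac12\norm x^2-\vartheta\sum_{j=1}^Nr_{j-1}^2\,\psi(\beta_{j-1}(x))\lin{z_{ij},\rho(x_j/r_{j-1})}\,.\label{eq:convexchain}
\end{align}
The $j$-th summand is $r_{j-1}^2$ times a function of $(x_{j-1},x_j)/r_{j-1}$ whose Hessian has norm $O(\sqrt M)$. Each block occurs in at most two summands. For small $c$ we thus have $\frac12I\preceq\nabla^2f_i\preceq\frac32I$. Also $\norm{\nabla f(0)}=\vartheta\norm{v_1}\le20r_1$, so $f(0)-f^\star\le400r_1^2$.

Suppose $\beta_N(x)\le\frac14$. Let $j$ be the first index with $\beta_j(x)<\frac12$, and put $z=x_j/r_j$. Then
\begin{align*}
\nabla_{x_j}f(x)/r_j=z-10\rho'(\vartheta z/10)v_j+O(\vartheta)\,.
\end{align*}
If this vector had norm at most $1$, then $\norm z\le22$, and hence $\norm{z-10v_j}\le2$. That would give $\beta_j(x)\ge8/\sqrt{145}>\frac12$, a contradiction. So $\norm{\nabla f(x)}>r_N$, and
\begin{align*}
f(x)-f^\star>\frac{r_N^2}3\ge\frac{(\vartheta/10)^{2(N-1)}}{1200}\big(f(0)-f^\star\big)\,.
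\end{align*}
Take the largest $N$ for which the last fraction is at least $\epsilon$. Since $n\le M\le n^2$, we have $N=\Theta(1+\log(1/\epsilon)/\log n)$. Lemma~\ref{lem:chain} gives $T>NR/2$.
\end{proof}

\section{Proofs for Non-Convex Problems}\label{app:nonconvex}
\begin{proof}[Proof of Theorem~\ref{thm:nclower}]
For the first term use~\eqref{eq:convexchain} with $N=1$. It is $\frac32$-smooth, has gap at most $400r_1^2$, and has gradient norm above $r_1$ wherever $\beta_1\le\frac14$. As $K\ge600$, rescaling and Lemma~\ref{lem:chain} give $T>R/2\ge cn^2/S$.

For the second term let $u_j(x)=\rho(x_j)$ and
\begin{align*}
f_i(x)=\frac{\norm x^2}{200}-\sum_{j=1}^N\psi(\beta_{j-1}(x))\big(2+\lin{z_{ij},\rho(x_j)}\big)\,.
\end{align*}
Each $f_i$ is $L_0$-smooth with $L_0=C\sqrt M$, and $f(0)-f^\star\le4N$.

Suppose $\beta_N(x)\le\frac14$, and let $j$ be the first index with $\beta:=\beta_j(x)<\frac12$. Since $|\beta_{j+1}|\le2$ and $0\le\psi'\le8$, we have
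\begin{align*}
g:=\nabla_{x_j}f(x)=\frac{x_j}{100}-a\rho'(x_j)v_j\qquad\text{for some }a\in[1,33]\,.
\end{align*}
With $t=\sqrt{1+\norm{x_j}^2}$,
\begin{align*}
-\lin{v_j,g}=\frac{a(\norm{v_j}^2-\beta^2)}t-\frac{\beta t}{100}\,,\qquad\lin{\rho(x_j),g}=\frac{t-1/t}{100}-\frac{a\beta}{t^3}\,.
\end{align*}
If $\beta\le-\frac12$, the first quantity is at least $\frac1{200}$. If $|\beta|<\frac12$ and $t\le10$, it is at least $\frac1{40}$. If $t>10$, the second quantity is at least $0.08$. In every case $\norm g\ge\frac1{400}$.

Replace $f_i$ by $\frac{Lb^2}{L_0}f_i(\cdot/b)$ with $b=800L_0\epsilon/L$. The components become $L$-smooth, the gradient bound becomes $2\epsilon$, and the gap is at most $CNL_0\epsilon^2/L$. We may thus take $N=\lfloor cK/\sqrt M\rfloor$. If $N\ge1$, Lemma~\ref{lem:chain} gives $T>NR/2\ge cnK/\sqrt S$. If $N=0$, the first term dominates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncupper}]
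We use the normalized recursive method of \citet{spider}. Let $s=\lfloor S/12\rfloor$, $\ell=\lceil\sqrt\Lambda\rceil$ and $\eta=\epsilon/(320L)$. Make $N=\lceil40\Delta/(\eta\epsilon)\rceil=O(K)$ steps $x_{t+1}=x_t-\eta g_t/\norm{g_t}$, with a zero step if $g_t=0$. When $\ell$ divides $t$, compute $g_t=\nabla f(x_t)$ by Algorithm~\ref{alg:sweep}. Otherwise add to $g_{t-1}$ the average of $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$ over $\ell$ new samples. Output $x_t$ for a uniformly random $t<N$.

Round each iterate with error at most $\eta/2$, and each addition to $g_t$ with error at most $L\eta/(n+\ell^2)$. Steps then have length at most $2\eta$. The iterates have norm $O(N\eta)$ and the estimators have norm $O(G+NL\eta)$, so the state fits into $S$ bits.

The error $e_t=g_t-\nabla f(x_t)$ is a sum of at most $\ell^2$ martingale differences, each with second moment at most $(2L\eta/\ell)^2$, plus a rounding error of at most $L\eta$. Hence $\E\norm{e_t}\le3L\eta$. By smoothness,
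\begin{align*}
f(x_{t+1})\le f(x_t)-\tfrac\eta2\norm{\nabla f(x_t)}+2\eta\norm{e_t}+2L\eta^2.
\end{align*}
Summing over $t$ gives $\E\norm{\nabla f(\hat x)}\le2\Delta/(\eta N)+16L\eta\le\epsilon/10$.

The expected number of samples is at most $\lceil N/\ell\rceil\Lambda+N\ell=O(\Lambda+K\sqrt\Lambda)$, and $\Lambda=O(n^2/S)$. Stop the method after ten times this bound. Two applications of Markov's inequality give success probability at least $4/5$.
\end{proof}

\end{document}
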